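# Zeros of the Noise Moment Generating Function and the Min–Max Regret of Universal Linear Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential prediction of a bounded individual sequence is studied when the samples are observed in bounded, zero-mean, i.i.d. noise of known law and the squared error is measured on the clean sequence. A predictor is given whose regret against the best order-$p$ linear predictor, chosen with both sequences in hand, is at most $(p\Gamma_p+\varepsilon)\ln n$ plus a term with an exponential tail. The constant $\Gamma_p$ is determined by moment problems attached to the complex zeros of the moment generating function of the noise. For symmetric noise it is shown to be optimal at all but countably many signal bounds above $p+1$ times the noise bound. For uniform noise no lower limit on the signal bound is needed. The constant depends on the order, and it can be smaller than the noise-free constant.

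***Index Terms—*** Prediction, least squares, noise, min–max regret, moment generating function

## 1. INTRODUCTION

Suppose that an arbitrary deterministic sequence with $|x_t|\le A_x$ is to be predicted from the past values of $z_t=x_t+v_t$. The noise is i.i.d. with mean zero and variance $\sigma^2>0$, and $|v_t|\le A_v$. A predictor $\hat x_t$ is charged $\ell_n(x,\hat x)=\sum_{t\le n}(x_t-\hat x_t)^2$ and is compared with linear predictors of order $p$ acting on the same observations.

Without noise, the regret can be held to about $pA_x^2\ln n$; see [2] for upper and lower bounds, and [3, 4] for linear regression. Noisy binary sequences were treated in [5]. For real sequences, Zeitler and Singer [1] state a tail bound for the regret above $p(A_x+A_v)^2\ln n$. Their batch predictor is fitted to the noisy data, and their $p$th-order theorem assumes an eigenvalue bound on the empirical covariance. Their probability bound becomes small only for an excess regret of order $\sqrt n$ or more.

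Later work competes with predictors tuned to the clean signal [6], treats the related filtering problem [7, 8], and obtains logarithmic regret with high probability for stochastic losses [9]. The best leading constant that we know how to extract from this literature is $p(A_x^2+\sigma^2)$, obtained by taking expectations in the bound of [3, 4].

In this paper we show that this constant is not optimal when the noise law is known. Let $M(s)=Ee^{sv_1}$ for $s\in\mathbb C$, and write $\hat\mu(s)=\int e^{sx}d\mu(x)$. Let $\mathcal M_j(A)$ be the set of probability laws $\mu$ on $[-A,A]$ for which $\hat\mu$ vanishes to order at least $j$ at every zero of $M$. Define

$$c_j(A)=\sigma^2+\max_{\mu\in\mathcal M_j(A)}\int x^2d\mu ,$$

with $c_j(A)=0$ if the set is empty, and put

$$\Gamma_p(A)=\max\Big\{c_p(A),\ \max_{1\le k<p}\frac{c_1(A)+\dots+c_k(A)}{k+1}\Big\}.\tag{1}$$

Theorem 2 approaches the constant $p\Gamma_p(A_x)$ for every such noise law. It has an exponential tail, needs no eigenvalue assumption, and lets the batch predictor see the clean sequence. Theorem 3 proves that the constant is optimal, in probability and in expectation, at the continuity points of $\Gamma_p$. This converse assumes symmetric noise, together with either $A_x>(p+1)A_v$ or a condition satisfied by uniform and triangular noise.

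For example, take uniform noise and an integer ratio $A_x/A_v\ge3$. For $p=2$, the factor $(A_x+A_v)^2$ of [1] is then replaced by the optimal factor $(A_x-A_v)^2$.

Our predictor builds on the online Newton step [10] and multiplicative aggregation [11], with a negative quadratic term absorbing the noise as in [9]. The converse uses a counting argument in the style of Rissanen [12]. Transform conditions for a conditional mean to be linear are studied in [13].

## 2. MIN–MAX LINEAR PREDICTION FROM NOISY OBSERVATIONS

Let $\nu$ be the noise law and $\mathcal F_t=\sigma(v_1,\dots,v_t)$. Put $u_t=(z_{t-1},\dots,z_{t-p})^T$, where $z_t=0$ for $t\le0$, and $\ell_n(x,w)=\sum_{t\le n}(x_t-w^Tu_t)^2$. A sequential prediction $\hat x_t$ is a function of $z^{t-1}$. Fix $\delta>0$ and let $\tilde w$ minimize $\ell_n(z,w)+\delta\|w\|^2$. We consider two regrets,

$$R_n=\ell_n(x,\hat x)-\min_{w\in\mathbb R^p}\ell_n(x,w),\qquad 
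\tilde R_n=\ell_n(x,\hat x)-\ell_n(x,\tilde w)-\delta\|\tilde w\|^2 .$$

The second is the regret of [1], and $\tilde R_n\le R_n$. We bound $R_n$ from above and $\tilde R_n$ from below.

Unless an argument is shown, $c_j$ and $\Gamma_p$ are evaluated at $A_x$. Note that $A_x^2+\sigma^2=c_0\ge c_1\ge\dots\ge0$ and that $\Gamma_p(A)$ is nondecreasing in $A$.

Constants $C$ may depend on $\nu,A_x,p,\delta$ and on accuracy parameters, but not on $n$ or $x$. The symbol $\mathcal E$ denotes any nonnegative random variable with $P\{\mathcal E\ge\lambda\}\le Ce^{-\lambda/C}$ for all $\lambda\ge0$. Finite sums and constant multiples of such variables are of the same kind.

### 2.1. Scalar Linear Prediction

For $p=1$, formula (1) reduces to $\Gamma_1=c_1$.

**Theorem 1.** *Let $p=1$ and let $\nu$ and $A_x$ be known. For every $\varepsilon>0$ there is a sequential predictor with $R_n\le(c_1+\varepsilon)\ln n+\mathcal E$ for all sequences bounded by $A_x$. If $\nu$ is symmetric, $A_x>2A_v$, and $c_1$ is continuous at $A_x$, then*

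$$\inf_{\hat x}\sup_x ER_n=(c_1+o(1))\ln n .$$

This is the case $p=1$ of Theorems 2 and 3, which are proved below. The reason for the improvement is as follows. Suppose that $E\varphi(x+v_1)=0$ for all $x$, and subtract $h\varphi(z_t)/(2w)$ from the prediction $wz_t$ of $x_{t+1}$. Whatever $x_{t+1}$ is, the expected loss changes by

$$-hE[z_t\varphi(z_t)]+O(h^2/w^2).$$

Least squares pays about $hz_t^2$ at step $t$, with $h$ of order $1/t$. The correction refunds part of this payment at a summable cost. The next lemma measures the refund, and includes the higher powers needed for $p>1$.

**Lemma 1.** *For $j\ge1$ and $\gamma>0$ there are continuous real functions $\varphi_{j,1},\dots,\varphi_{j,j}$ such that, for $|x|\le A_x$ and $z=x+v_1$,*

$$E\varphi_{j,l}(z)=0,\qquad E\Big[z^2-\sum_{l=1}^jz^l\varphi_{j,l}(z)\Big]\le c_j+\gamma .\tag{2}$$

*Proof:* Let $\mathcal Q_j$ be the real span of the real and imaginary parts of $x^ie^{sx}$, where $0\le i<j$ and $M(s)=0$. A law on $[-A_x,A_x]$ belongs to $\mathcal M_j$ exactly when it annihilates $\mathcal Q_j$. The laws on this interval form a weakly compact convex set, so the minimax theorem gives

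$$\inf_{q\in\mathcal Q_j}\max_{|x|\le A_x}\big(x^2+\sigma^2-q(x)\big)=\sup_{\mu\in\mathcal M_j}\int(x^2+\sigma^2)\,d\mu\le c_j ,$$

where an empty supremum is $-\infty$. Choose $q$ for which the maximum is at most $c_j+\gamma$.

If $s$ is a zero of multiplicity $m$ and $\varphi(z)=z^{m-1}e^{sz}$, then

$$E[z^l\varphi(z)]=\partial_s^{\,m-1+l}\big(e^{sx}M(s)\big).$$

This vanishes for $l=0$. For $l\ge1$ it is $e^{sx}$ times a polynomial of degree exactly $l-1$. Taking linear combinations and real parts, we can therefore write $q(x)=\sum_lE[z^l\varphi_{j,l}(z)]$ with $E\varphi_{j,l}(z)=0$. ∎

For $j=0$, (2) holds with an empty sum.

### 2.2. $P$th-order Linear Prediction

The predictor is a mixture of experts, one for each dyadic box of coefficients. Fix $0<\gamma<1/4$ and let $K=1+2\sqrt pA_x^2/\sigma^2$. A box is a set

$$W=\prod_{i=1}^p\pm[\rho_i,2\rho_i],\qquad \rho_i=K2^{-k_i},$$

with one sign and one integer $k_i\ge1$ for each lag.

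Let $G_t=\sum_{i\le t}u_iu_i^T$ and $V_t=\operatorname{diag}(\rho_i^{-2})+G_t$. Start at a fixed $w_1\in W$ and put $y_t=w_t^Tu_t$. Let $w_{t+1}$ be the projection onto $W$, in the $V_t$-norm, of

$$w_t+(1-\gamma)^{-1}V_t^{-1}u_t(z_t-y_t).$$

Write $h_t=u_t^TV_t^{-1}u_t$ and $\bar h_t=h_t\mathbf 1\{G_t\succeq\sigma^2tI/2\}$.

Order the numbers $\max\{0,\ln\rho_i^{-2}\}$ as $a_1\le\dots\le a_p$, and let $I_l$ be the set of lags belonging to the first $l$ of them. Put

$$P_l=a_1+\dots+a_l,\qquad \tau_l=e^{P_l},\qquad J(t)=\#\{l\le p:\tau_l\le t\}.$$

The correction of degree $l$ is switched on at time $\tau_l$. For $1\le i\le p$ define

$$Y_{t,i}=z_t+\frac{z_{t+i}-w_t^Tu_{t+i}}{w_{t,i}},$$

$$b_{t,i}=\frac{\bar h_t}{2w_{t,i}}\sum_{l\le J(t):\,i\in I_l}\varphi_{J(t),l}(z_t)\,z_t^{\#\{k\in I_l:\,k>i\}}\prod_{k\in I_l,\,k<i}Y_{t,k},$$

and set $b_{t,i}=0$ for $t\le0$. Since $b_{t,i}$ is a function of $z^{t+i-1}$, the expert may predict

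$$\hat x_t^W=y_t-r_t,\qquad r_t=\bar h_ty_t+\sum_{i=1}^pb_{t-i,i}.$$

Finally, with $\pi_1(W)=\prod_i[2k_i(k_i+1)]^{-1}$, let

$$\hat x_t=\sum_W\pi_t(W)\hat x_t^W,\qquad 
\pi_{t+1}(W)=\pi_t(W)\big[1+\eta(z_t-\hat x_t)(\hat x_t^W-\hat x_t)\big].\tag{3}$$

**Theorem 2.** *Let $\nu$ be any bounded zero-mean law with $\sigma^2>0$, and let $\varepsilon>0$. For suitable $\gamma$ and $\eta$, the predictor (3) satisfies*

$$P\{R_n\ge(p\Gamma_p+\varepsilon)\ln n+\lambda\}\le Ce^{-\lambda/C}$$

*for all sequences with $|x_t|\le A_x$, all $n$, and all $\lambda\ge0$. The predictor and $C$ depend only on $\nu,A_x,p,\varepsilon$.*

Taking $\lambda=n\varepsilon'$ gives a bound of the form in [1], with an exponent that is linear rather than quadratic in small $\varepsilon'$.

We always have $\Gamma_p\le A_x^2+\sigma^2$, and for each noise law the inequality is strict when $p$ is large. Indeed, $M$ has a zero by Hadamard's factorization theorem. The nested compact sets $\mathcal M_j$ thus have empty intersection, so $c_j=0$ for large $j$.

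To prove Theorem 2, we first collect some consequences of standard concentration inequalities.

**Lemma 2.**

*(i) If $\zeta_t$ are uniformly bounded martingale differences, $d_t$ is predictable and $\gamma'>0$, then $\sum_{t\le n}(2\zeta_td_t-\gamma'd_t^2)\le\mathcal E$.*

*(ii) The last time $T$ at which $G_t\succeq\sigma^2tI/2$ fails satisfies $T\le\mathcal E$.*

*(iii) For $n\ge2p$, the minimizer $\bar w$ of $E\ell_n(x,w)$ has $\|\bar w\|\le K$. Both $\ell_n(x,\bar w)$ and $\ell_n(x,\tilde w)+\delta\|\tilde w\|^2$ are at most $\min_w\ell_n(x,w)+\mathcal E$.*

*Proof:* (i) If $|\zeta_t|\le b$, Hoeffding's lemma shows that the exponential of $\gamma'/(2b^2)$ times the sum is a supermartingale.

(ii) We have $EG_t\succeq(t-p)\sigma^2I$, and one noise sample changes each entry of $G_t$ by at most $C$. McDiarmid's inequality bounds the failure probability at time $t$ by $Ce^{-t/C}$. Now sum over $t$.

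(iii) The norm bound follows from $\bar w=(EG_n)^{-1}\sum x_tEu_t$. The vectors

$$D=\sum(x_t-\bar w^Tu_t)u_t,\qquad D'=\sum(z_t-\bar w^Tu_t)u_t$$

have mean zero and bounded differences, so $(\|D\|^2+\|D'\|^2)/n\le\mathcal E$. Moreover,

$$\ell_n(x,w)-\ell_n(x,\bar w)=-2D^T(w-\bar w)+\|w-\bar w\|_{G_n}^2,\qquad 
\tilde w-\bar w=(G_n+\delta I)^{-1}(D'-\delta\bar w).$$

These identities give both claims when $T<n$. When $T\ge n$, both quantities are at most $Cn\le CT$; for the second, use $\ell_n(z,\tilde w)+\delta\|\tilde w\|^2\le\ell_n(z,0)$. ∎

**The loss of one expert.** Fix a box $W$ and a deterministic $w\in W$. All constants below are uniform over boxes. Put $e_t=z_t-y_t$ and $d_t=(w-w_t)^Tu_t$. Projection is nonexpansive, so

$$\|w_{t+1}-w\|_{V_t}^2\le\|w_t-w\|_{V_{t-1}}^2+d_t^2-\frac{2e_td_t}{1-\gamma}+\frac{h_te_t^2}{(1-\gamma)^2}.$$

Also $\|w_1-w\|_{V_0}^2\le p$ and $\ell_n(x,y)-\ell_n(x,w)=\sum(2e_td_t-2v_td_t-d_t^2)$. Summing and applying Lemma 2(i) gives

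$$\ell_n(x,y)-\ell_n(x,w)\le(1-\gamma)^{-1}\sum_{t\le n}h_te_t^2+\mathcal E .$$

By $h_t\le\ln(\det V_t/\det V_{t-1})$ and Hadamard's determinant inequality, for every $m\ge1$,

$$\sum_{t\le m}h_t\le\sum_i\ln\big(1+m(A_x+A_v)^2\rho_i^2\big)\le\sum_i(\ln m-a_i)_++C.\tag{4}$$

Since $\bar h_t=h_t$ for $t>T$, we obtain, with $C_0$ independent of $\gamma$,

$$\ell_n(x,y)-\ell_n(x,w)\le\sum_{t\le n}\bar h_te_t^2+C_0\gamma\ln n+\mathcal E.\tag{5}$$

Next we account for $r_t$. Let $\beta_t=t^{-1}\big(1+\sum_{l\le J(t)}\sqrt{\tau_l}\big)$. Because $\sum_{t\ge\tau}\tau/t^2\le2$ for $\tau\ge1$, we have $\sum_t\beta_t^2\le C$. Both $|Y_{t,i}|$ and $1/|w_{t,i}|$ are at most $C\max\{1,1/\rho_i\}$. Hence $\bar h_t+|b_{t,i}|\le C\beta_t$, which gives $\sum r_t^2\le C$ and $|\hat x_t^W|\le C$.

The correction changes the loss by $\sum[2r_t(x_t-y_t)+r_t^2]$. In the term containing $b_{t,i}$, replace $w_{t+i}$ by $w_t$. For $t>T$, nonexpansiveness gives $\|w_{t+1}-w_t\|\le C/t$. The replacement therefore costs at most $CT+C\sum\beta_t/t\le\mathcal E$. Adding the terms with $t\le n<t+i$ costs at most $C$. Thus (5) becomes

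$$\ell_n(x,\hat x^W)-\ell_n(x,w)\le\sum_{t\le n}U_t+C_0\gamma\ln n+\mathcal E,\tag{6}$$

where

$$U_t=\bar h_te_t^2+2\bar h_ty_t(x_t-y_t)+2\sum_ib_{t,i}(x_{t+i}-w_t^Tu_{t+i}).$$

We compute $E[U_t\mid\mathcal F_{t-1}]$. The first two terms contribute $\bar h_t(x_t^2+\sigma^2-y_t^2)$. In the last term we may replace $x_{t+i}$ by $z_{t+i}$, because $b_{t,i}$ is $\mathcal F_{t+i-1}$-measurable. The sum then telescopes:

$$2\sum_ib_{t,i}(z_{t+i}-w_t^Tu_{t+i})=\bar h_t\sum_{l\le J(t)}\varphi_{J(t),l}(z_t)\Big(\prod_{i\in I_l}Y_{t,i}-z_t^l\Big).$$

The $i$th entry of $u_{t+i}$ is $z_t$, so $z_t$ cancels from $Y_{t,i}$. Given $\mathcal F_{t-1}$, the products of the $Y_{t,i}$ are therefore independent of $z_t$. Lemma 1 now yields

$$E[U_t\mid\mathcal F_{t-1}]\le h_t(c_{J(t)}+\gamma).$$

Furthermore, $U_t$ is $\mathcal F_{t+p-1}$-measurable and $|U_t|\le C\beta_t$. Azuma's inequality on each residue class modulo $p$ gives

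$$\sum_{t\le n}U_t\le\sum_{t\le n}h_t(c_{J(t)}+\gamma)+\mathcal E.\tag{7}$$

Put $P_{p+1}=\infty$ and $H_j=\sum_i(\min\{\ln n,P_{j+1}\}-a_i)_+$, so that $0=H_0\le\dots\le H_p$. By (4), the $h_t$ with $t\le n$ and $J(t)\le j$ sum to at most $H_j+C$. Since $c_j$ is nonnegative and nonincreasing, summation by parts gives

$$\sum_{t\le n}h_tc_{J(t)}\le\sum_{j=1}^pc_j(H_j-H_{j-1})+C.\tag{8}$$

**Lemma 3.** *For every box, $\sum_{j=1}^pc_j(H_j-H_{j-1})\le p\Gamma_p\ln n$.*

*Proof:* Replacing $a_i$ by $\min\{a_i,\ln n\}$ changes no $H_j$, and then $H_p=p\ln n-P_p$. For $j<p$, let $r\ge j+1$ be the number of $a_i$ not exceeding $P_{j+1}$. Since $P_{j+1}/(j+1)\le P_r/r$,

$$H_j\le rP_{j+1}-P_r\le jP_r\le jP_p .$$

The numbers $c_j'=(c_j-\Gamma_p)_+$ are nonincreasing. Definition (1) gives $c_p'=0$ and $\sum_{j<p}c_j'\le\Gamma_p$. The sum in the lemma is therefore at most

$$\Gamma_pH_p+\sum_{j<p}(c_j'-c_{j+1}')H_j\le\Gamma_p(p\ln n-P_p)+P_p\sum_{j<p}c_j'\le p\Gamma_p\ln n.\qquad∎$$

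Combining (6)–(8), we have

$$\ell_n(x,\hat x^W)-\ell_n(x,w)\le\big(p\Gamma_p+(C_0+p)\gamma\big)\ln n+\mathcal E.\tag{9}$$

**The loss of the mixture.** Now write $e_t=z_t-\hat x_t$ and $d_t=\hat x_t^W-\hat x_t$. The experts are uniformly bounded, so $\eta$ can be fixed with $\eta|e_td_t|\le1/2$ and $\eta e_t^2\le1/4$. The weights in (3) then stay positive and sum to one. From $\pi_{n+1}(W)\le1$ and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get

$$2\sum e_td_t\le\frac2\eta\ln\frac1{\pi_1(W)}+\frac12\sum d_t^2 .$$

By Lemma 2(i),

$$\ell_n(x,\hat x)-\ell_n(x,\hat x^W)=\sum(2e_td_t-2v_td_t-d_t^2)\le C\ln\frac1{\pi_1(W)}+\mathcal E.\tag{10}$$

We may assume $n\ge2p$. Obtain $w$ from $\bar w$ by replacing each entry of modulus below $1/n$ by $1/n$. This changes the loss by at most $C$. The vector $w$ is deterministic and lies in a box with $k_i\le\log_2(2Kn)$, so the first term on the right of (10) is at most $\gamma\ln n+C$. Adding (9) and (10), applying Lemma 2(iii), and taking $\gamma$ small completes the proof of Theorem 2. ∎

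### 2.3. Lower Bound

The infima below are over all sequential predictors, which may know $n$, $A_x$ and $\nu$. We write $\Gamma_p(A_x-)$ for the left limit.

**Theorem 3.** *Let $\nu$ be symmetric, and assume one of the following:*

*(a) $A_x>(p+1)A_v$;*

*(b) $\nu=\nu_0^{*r}$ for some integer $r\ge1$, where $\nu_0$ is symmetric, its support is an interval, and $\hat\nu_0$ has only simple zeros.*

*Then, for every $\varepsilon>0$,*

$$\lim_{n\to\infty}\inf_{\hat x}\sup_xP\big\{\tilde R_n\ge(p\Gamma_p(A_x-)-\varepsilon)\ln n\big\}=1,$$

*and $\liminf_n\inf_{\hat x}\sup_xE\tilde R_n/\ln n\ge p\Gamma_p(A_x-)$.*

A monotone function has at most countably many jumps. At every other amplitude covered by Theorem 3, the min–max expected values of $R_n$ and $\tilde R_n$ are thus both $(p\Gamma_p+o(1))\ln n$.

To prove the theorem, we construct a random signal, independent of the noise, whose conditional mean given the noisy past is almost exactly linear. The following lemma supplies its marginal laws.

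**Lemma 4.** *Under the assumptions of Theorem 3, let $A'<A_x$, $1\le j\le p$, $c_j(A')>0$ and $\gamma>0$. There is a symmetric law $\mu$ on $[-A_x,A_x]$ such that, with $X\sim\mu$ independent of $v\sim\nu$ and $Z=X+v$, we have $\kappa:=EZ^2\ge c_j(A')-\gamma$. There are also bounded functions $f_l,g_l,\psi$, with $f_0=1$, such that for $0\le l\le j$,*

$$E[f_l(X)\mid Z]=Z^l,\qquad E[g_l(X)\mid Z]=Z^l\psi(Z),\qquad E\psi(Z)=0,\qquad E[Z\psi(Z)]=1 .$$

*Proof:* We use two classical theorems.

- *Paley–Wiener* [14, Thm. 7.3.1]. An entire function is the transform of a smooth function supported in $[-a,a]$ exactly when it is $O((1+|s|)^{-k}e^{a|\operatorname{Re}s|})$ for every $k$.
- *Titchmarsh* [15]. If the smallest interval supporting a nonzero integrable function has finite length $d$, its transform has $(d/\pi+o(1))R$ zeros in $|s|\le R$, counted with multiplicity.

Take a maximizer $\mu_0\in\mathcal M_j(A')$. Since $M$ is even, we may symmetrize it. Convolve it with a narrow, smooth, symmetric probability density. This gives a smooth density $\mu_1\in\mathcal M_j(A'')$, with $A'<A''<A_x$, whose second moment is no smaller.

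Let $\omega$ be either $\mu_1$ or $-\mu_1'$. We claim that for $l\le j$ there is a smooth real $\omega_l$, supported in $[-A'',A'']$, with

$$\omega_l*\nu=z^l(\omega*\nu).\tag{11}$$

The function $(\hat\omega M)^{(l)}/M$ is entire, because $\hat\omega$ vanishes to order at least $j$ at each zero of $M$. To bound it, list the zeros $s_k$ of $M$ with multiplicity. There are $O(R)$ of them in $|s|\le R$, and Hadamard's factorization gives

$$\frac{M'(s)}{M(s)}=\text{const}+\sum_k\Big(\frac1{s-s_k}+\frac1{s_k}\Big).$$

Splitting the sum at $|s_k|=2|s|$ shows that $M'/M$ and each of its derivatives are polynomially bounded outside the discs $|s-s_k|<|s_k|^{-2}$. The same then holds for each $M^{(i)}/M$, so $(\hat\omega M)^{(l)}/M$ obeys the Paley–Wiener bounds there. The discs have finite total diameter, and the maximum principle extends the bounds to the whole plane. The function is real on the real axis, and (11) follows.

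We next construct a law that dominates these functions. In case (a), set $\nu_0=\nu$ and $r=1$. In both cases let $B=\max\operatorname{supp}\nu_0$ and $b=A_x-jB$.

- In case (a), $b>B$, and $\operatorname{supp}\nu_0^{*j}$ contains $-jB,-(j-2)B,\dots,jB$.
- In case (b), this support is $[-jB,jB]$, and $\hat\mu_0/\hat\nu_0^{\,j}$ is entire. Apply Titchmarsh's theorem to $\mu_0$ and $\nu_0^{*j}$, each convolved with the same uniform law. It gives $jB\le A'$, so $b>0$.

Let $\mu_2$ be the convolution of $\nu_0^{*j}$ with the uniform law on $[-b,b]$. Its density $\nu_0^{*j}((x-b,x+b))/(2b)$ is lower semicontinuous and positive on $(-A_x,A_x)$. It is therefore bounded below on $[-A'',A'']$.

The law $\mu_2*\nu$ is that of a uniform variable plus $j+r$ independent variables of law $\nu_0$. Expand the $l$th power of this sum, with $l\le j$. Each monomial omits at least $r$ of those variables, and these supply a convolution factor $\nu$. Hence (11) also holds for $\omega=\mu_2$, with a signed measure $\omega_l$ satisfying $|\omega_l|\le C\mu_2$.

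Take $\mu=(1-\epsilon)\mu_1+\epsilon\mu_2$ with $\epsilon>0$ small. Let $f_l$ and $g_l$ be the densities with respect to $\mu$ of the solutions of (11) for $\omega=\mu$ and $\omega=-\mu_1'$, respectively. They are bounded. With $\psi(Z)=E[g_0(X)\mid Z]$, (11) gives the two conditional identities. The last two identities hold because $-\mu_1'$ has mass zero and first moment one. ∎

**The parameters.** Fix $A'<A_x$ and a small $\gamma>0$. It suffices to prove the bounds with $\Gamma_p(A')$ in place of $\Gamma_p(A_x-)$. If $c_1(A')=0$, the zero sequence does this, since it has $R_n\ge0$ and Lemma 2(iii) gives $\tilde R_n\ge R_n-\mathcal E$.

Otherwise choose integers $N>m\ge2$ such that, with $j(k)=\min\{p,\lfloor k/m\rfloor\}$, we have $c_{j(N)}(A')>0$ and

$$\frac1N\sum_{k=m+1}^Nc_{j(k)}(A')\ge\Gamma_p(A')-\gamma.\tag{12}$$

If the maximum in (1) is $c_p(A')$, take $m=2$ and $N$ large. If it is attained at an index $k_0<p$, take $N=m(k_0+1)-1$ and $m$ large.

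Let $L=n^{1/N}$ and $\rho=L^{-m/2}$. Epoch $m$ consists of the times $t\le L^m$, and epoch $k>m$ of the times $L^{k-1}<t\le L^k$. Set $\Delta_m=0$. For $m<k\le N$, draw $\Delta_k$ independently and uniformly from the grid

$$\mathcal D_k=L^{-(k-\gamma)/2}\mathbb Z^p\cap[-L^{-(k-1)/2},L^{-(k-1)/2}]^p ,$$

which has at least $L^{p(1-\gamma)/2}$ points.

For $t$ in epoch $k$, put $\theta_t=\sum_{m\le i<k}\Delta_i$ and $\theta_t'=\Delta_k$. Both are $O(\rho)$. Put $\theta_t=0$ for $t>n$. At time $t$, the symbols $j,\mu,\kappa,f_l,g_l,\psi$ refer to Lemma 4 with $j=j(k)$.

**The signal.** Given $\Delta$, we generate $X_t$ together with auxiliary signs $\xi_t\in\{\pm1\}^p$. The sign $\xi_{t,i}$ carries information to time $t+i$. Fix $\eta_0>0$ with $p\eta_0\sup|g_0|\le1/4$ in all epochs. Omitting terms with nonpositive times, define

$$\alpha_t=\eta_0\sum_{i=1}^p\xi_{t-i,i},\qquad 
F_t=\frac{f_1(X_t)+\alpha_tg_1(X_t)}{1+\alpha_tg_0(X_t)},\qquad 
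\alpha_t'=\sum_{i=1}^p\theta_{t,i}'F_{t-i}.$$

Given its past, $(X_t,\xi_t)$ has the following density with respect to $\mu$ times the uniform law on signs:

$$\sum_{S\subseteq\{1,\dots,p\},\,|S|\le j}(f_{|S|}+\alpha_tg_{|S|})(x)\prod_{i\in S}\frac{\theta_{t+i,i}\xi_i}{\eta_0}\;+\;\frac{\alpha_t'f_1(x)}\kappa.\tag{13}$$

This integrates to one. It equals $1+\alpha_tg_0(x)+O(\rho)$, so it is positive for large $n$. Add independent noise to obtain $Z_t$, and call the resulting law $P$.

**Comparison with a linear model.** Let $\mathcal G_t=\sigma(\Delta,Z^t,\xi^t)$. By Lemma 4, the density of $(Z_t,\xi_t)$ given $\mathcal G_{t-1}$, with respect to $\mu*\nu$ times the uniform law, is

$$(1+\alpha_t\psi(z))\sum_{|S|\le j}\prod_{i\in S}\frac{\theta_{t+i,i}z\xi_i}{\eta_0}\;+\;E[\alpha_t'\mid\mathcal G_{t-1}]\frac z\kappa.\tag{14}$$

For $t-p\le s<t$, condition on $\mathcal G_{t-1}$ and on all of $X^{t-1}$ except $X_s$. The variable $X_s$ enters its own factor (13) and at most $p$ later factors, changing each later one by a factor $1+O(\rho)$. Its conditional law is thus the posterior under $\mu$ given $Z_s$, reweighted by $(1+\alpha_sg_0(X_s))(1+O(\rho))$. By Lemma 4, the conditional mean of $F_s$ is $Z_s+O(\rho)$. Consequently,

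$$E[\alpha_t'\mid\mathcal G_{t-1}]=\theta_t'^Tu_t+O(\rho\|\theta_t'\|).$$

Let $Q$ be the law of $(\Delta,Z^n,\xi^n)$ with the same prior on $\Delta$ and with (14) replaced by

$$\Big(1+\alpha_t\psi(z)+\theta_t'^Tu_t\frac z\kappa\Big)\prod_{i=1}^p\Big(1+\frac{\theta_{t+i,i}z\xi_i}{\eta_0}\Big).\tag{15}$$

For large $n$ this density is at least $1/2$. It differs from (14) by $O(\rho^{j+1}\mathbf 1\{j<p\}+\rho\|\theta_t'\|)$. Relative entropy is at most the $\chi^2$ divergence, so the chain rule gives, for the laws of $(\Delta,Z^n,\xi^n)$,

$$D(P\|Q)\le C\sum_{k=m}^NL^k\big(L^{-m(j(k)+1)}\mathbf 1\{j(k)<p\}+L^{-m-k+1}\big)\le\frac CL.\tag{16}$$

In particular, their total variation distance tends to zero.

Under $Q$, the sign $\xi_{t-i,i}$ is not used before time $t$. Its mean given $(\Delta,Z^{t-1})$ is therefore $\theta_{t,i}Z_{t-i}/\eta_0$. It follows that $Z_t$, given $(\Delta,Z^{t-1})$, has density

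$$q_t(z)=1+\theta_t^Tu_t\,\psi(z)+\theta_t'^Tu_t\,z/\kappa$$

and mean exactly $\bar z_t=(\theta_t+\theta_t')^Tu_t$.

**The cost of one epoch.** Fix any predictor and an epoch $k>m$. All estimates below are uniform over predictors. Put $d_t=\Delta_k^Tu_t$, and let $\hat d_t$ be $\hat x_t-\theta_t^Tu_t$ clipped at $\pm p(A_x+A_v)L^{-(k-1)/2}$. Then $|\hat d_t-d_t|\le|\hat x_t-\bar z_t|$. Let $\hat q_t$ be $q_t$ with $\hat d_t$ in place of $d_t$, and let $\Lambda=\prod q_t(Z_t)/\hat q_t(Z_t)$, the product being over the epoch.

Given the earlier increments, $\Delta_k$ can be identified at the end of the epoch with $Q$-probability tending to one. To see this, note that the epoch's Gram matrix is at least $L^kI/C$ with probability tending to one, by Lemma 2(ii) and (16). Also $E_Q\|\sum u_t(Z_t-\bar z_t)\|^2\le CL^k$. The least squares estimate of $\Delta_k$ thus has error of order $L^{-k/2}$ in probability, which is negligible compared with the grid spacing. Let $\hat\Delta_k$ be the nearest grid point.

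Let $\hat Q$ be the law of the earlier increments and the observations that follows $Q$ before the epoch and uses $\hat q_t$ within it. This law does not depend on $\Delta_k$. Hence

$$Q\{\hat\Delta_k=\Delta_k,\ \Lambda\le e^{-\lambda}|\mathcal D_k|\}\le e^{-\lambda}\sum_{d\in\mathcal D_k}\hat Q\{\hat\Delta_k=d\}=e^{-\lambda}.\tag{17}$$

On the other hand, $\hat q_t/q_t-1$ is $O(\rho)$. Under $q_t$ it has mean zero and second moment $(1+O(\rho))(\hat d_t-d_t)^2/\kappa$. A Taylor expansion gives, for large $n$,

$$E_Q[(q_t/\hat q_t)^\gamma\mid\Delta,Z^{t-1}]\le\exp\Big(\frac{\gamma(1+2\gamma)}{2\kappa}(\hat d_t-d_t)^2\Big).$$

Therefore, with probability at least $1-e^{-\gamma\lambda}$,

$$\ln\Lambda\le\frac{1+2\gamma}{2\kappa}\sum(\hat d_t-d_t)^2+\lambda .$$

Take $\lambda=\sqrt{\ln L}$ and combine this with (17). With probability tending to one, the epoch contributes at least $(1-3\gamma)p\kappa\ln L$ to $\sum(\hat x_t-\bar z_t)^2$. By (12) and (16), with $P$-probability tending to one,

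$$\sum_{t\le n}(\hat x_t-\bar z_t)^2\ge(1-3\gamma)\,p\,(\Gamma_p(A')-2\gamma)\ln n.\tag{18}$$

**Return to the clean loss.** Let $w=\sum_k\Delta_k$. In epoch $k$ we have $|\bar z_t-w^Tu_t|\le CL^{-k/2}$, so $\sum_{t\le n}(\bar z_t-w^Tu_t)^2\le C$. Let $\bar z_t^P=E_P[Z_t\mid\Delta,Z^{t-1}]$. Pinsker's inequality, the chain rule and (16) give $E_P\sum(\bar z_t^P-\bar z_t)^2\le C/L$.

With $o_t=\hat x_t-w^Tu_t$,

$$\ell_n(X,\hat x)-\ell_n(X,w)=\sum_t\Big(o_t^2-2o_t\big[(Z_t-\bar z_t^P)-v_t+(\bar z_t^P-w^Tu_t)\big]\Big).$$

The first two terms in brackets are bounded martingale differences, for the filtrations $\sigma(\Delta,Z^t)$ and $\sigma(\Delta,X^n,v^t)$ respectively. The factor $o_t$ is predictable for both. Apply Lemma 2(i) to these terms and $2ab\le\gamma a^2+b^2/\gamma$ to the third. Then use

$$o_t^2\ge(1-\gamma)(\hat x_t-\bar z_t)^2-(\bar z_t-w^Tu_t)^2/\gamma$$

and apply Lemma 2(iii) conditionally on $X^n$. The result is

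$$\tilde R_n\ge(1-4\gamma)\sum_{t\le n}(\hat x_t-\bar z_t)^2-\mathcal E',$$

where $\mathcal E'\ge0$ and $E\mathcal E'\le C$.

Together with (18), this bounds the regret of the random signal from below, both in probability and in expectation. The signal is independent of the noise, so each bound also holds for some deterministic sequence. Letting $\gamma\downarrow0$ and $A'\uparrow A_x$ completes the proof of Theorem 3. ∎

### 2.4. Results for Uniform Noise

We evaluate the constants for the uniform noise used in the simulations of [1], scaled so that $A_v=1$. Here $M(s)=\sinh(s)/s$ has simple zeros at $i\pi k$, $k\ne0$, so condition (b) holds.

By Fourier series, the law of $X$ lies in $\mathcal M_1$ exactly when $X\bmod2$ is uniform. It lies in $\mathcal M_2$ exactly when, in addition, $E[X\mid X\bmod2]$ is constant. By symmetrization we may take this constant to be zero.

Let $A>2$, and let $x_-(r)<0<x_+(r)$ be the extreme points of $(r+2\mathbb Z)\cap[-A,A]$. On this set the largest second moment is $\max\{x_-^2,x_+^2\}$. Under a zero-mean constraint it is $|x_-x_+|$, because $(x-x_-)(x_+-x)\ge0$ with equality at the extreme points. Thus

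$$c_1(A)=\frac13+\frac12\int_0^2\max\{x_-^2,x_+^2\}\,dr,\qquad 
c_2(A)=\frac13+\frac12\int_0^2|x_-x_+|\,dr .$$

Both are continuous for $A>2$, by dominated convergence.

For integer $A$, the residues can be parametrized so that $x_+=A-r$ and $x_-=-A+2-r$. This gives $c_1=A^2-A+2/3$ and $c_2=(A-1)^2$, and $c_2\ge c_1/2$ when $A\ge3$. Restoring the scale, for integer $A_x/A_v\ge3$ the optimal constants are

$$\Gamma_1=A_x^2-A_xA_v+\tfrac23A_v^2,\qquad \Gamma_2=(A_x-A_v)^2 .$$

For the ratio $A_x=5A_v$ used in [1], the coefficients of $pA_v^2\ln n$ are as follows.

| Bound | Coefficient |
|---|---|
| $(A_x+A_v)^2$, from [1] | $36$ |
| $A_x^2+\sigma^2$, from [3, 4] in expectation | $76/3$ |
| $A_x^2$, without noise [2] | $25$ |
| Optimal with noise, $p=1$ | $62/3$ |
| Optimal with noise, $p=2$ | $16$ |

The noisy regret can lie below the noise-free regret because a nonlinear predictor can remove part of the noise that its linear competitors pass through.

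## 3. CONCLUSION

For any known bounded zero-mean noise law, the clean-sequence regret against all linear predictors of order $p$ can be held to $(p\Gamma_p+\varepsilon)\ln n$ plus a term with an exponential tail. For symmetric noise satisfying (a) or (b), no smaller leading constant is possible wherever $\Gamma_p$ is continuous. The exact constant for asymmetric noise, for the remaining symmetric cases, and at the jumps of $\Gamma_p$ is not determined here.
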